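# On the acceleration of generic reversible chains by one step of memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lazy reversible Markov chain is defined by conductances on a finite graph, each multiplied by an independent uniform factor in $[1,1+\epsilon]$. We ask how much its $\mathbb L^2$ relaxation time can be reduced by a second order chain with the same stationary law for two consecutive positions. The expected gain is at most $C\Delta^3 3^\Delta/\epsilon$, where $\Delta$ is the maximal degree. On the other hand, fix $\epsilon$ and suppose that every edge has a polylogarithmically small probability of belonging to a random spanning tree, whether the tree is weighted by the conductances or by their squares. Then, with high probability, some trajectorially reversible second order chain attains the conductance bound for arbitrary liftings, up to polylogarithmic factors. For a family of Abelian Cayley graphs of degree $2d$ and diameter of order $n$, with conductances uniform on $[1,2]$, we locate the transition: with high probability as $d\to\infty$, the optimal relaxation time is $e^{o(d)}\max(n,3^{-d}n^2)$.

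**Keywords:** second order Markov chains, trajectorial reversibility, relaxation time, lifting, random conductances, random subset sums.

**MSC2020:** first: 60J10, secondary: 60K37, 60C05, 05C21, 65C40.

## 1 Introduction

A walker who remembers his last step can avoid the slow diffusive motion of reversible chains. Diaconis, Holmes and Neal [7] proved this in dimension one, and Diaconis and Miclo [8] set up a framework in which the question can be asked for any reversible chain. We study it here for chains with generic weights. The answer depends on the degree of the graph, for an arithmetic reason.

Let $(V,E)$ be a finite connected simple graph of maximal degree $\Delta$, with conductances $c:E\to(0,\infty)$. Put $c(x):=\sum_y c(x,y)$ and $Z:=\sum_x c(x)$. The lazy walk
$$L(x,x):=\frac12,\qquad L(x,y):=\frac{c(x,y)}{2c(x)}\quad (y\neq x)$$
is reversible with respect to $\nu(x):=c(x)/Z$. Its edge measure is $m(x,y):=\nu(x)L(x,y)$ and its spectral gap is $\lambda(L)$.

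A second order kernel $M(x,y;z)$ gives the probability of moving to $z$ after visiting $x$ and then $y$. It acts on functions of pairs by $MF(x,y):=\sum_z M(x,y;z)F(y,z)$. Let $\mathcal S(L)$ be the set of such kernels leaving $m$ invariant. As in [8], let $\mathcal R(L)\subset\mathcal S(L)$ consist of the *trajectorially reversible* ones, whose stationary trajectories have the same law when read backward. Equivalently,
$$m(x,y)M(x,y;z)=m(z,y)M(z,y;x)\qquad\text{for all }x,y,z.$$
The walk $L$ itself corresponds to $M^{(0)}(x,y;z):=L(y,z)$.

We measure speed by the relaxation time
$$\tau(M):=\inf\{t\ge1:\ \|M^tF\|\le\|F\|/2\ \text{ for all centered }F\in\mathbb L^2(m)\}.$$
Thus $\tau(M^{(0)})$ is of order $1/\lambda(L)$. The spectral gap $\lambda(M)$ used in [8], one minus the spectral radius on centered functions, satisfies $\lambda(M)\ge1/(2\tau(M))$. Our objects of study are
$$\tau_{\mathcal S}(L):=\min_{M\in\mathcal S(L)}\tau(M)\ \le\ \tau_{\mathcal R}(L):=\min_{M\in\mathcal R(L)}\tau(M).$$

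Diaconis and Miclo showed that, outside trivial cases, some element of $\mathcal R(L)$ has a larger spectral gap than $L$. Discouraging backtracking, as in Neal [16] and Alon, Benjamini, Lubetzky and Sodin [1], gains only a constant factor in their examples of degree at least 3. They conjectured that on Abelian groups a tendency to go straight replaces $\lambda(L)$ by its square root. Eberle and Lörler [10] have proved a continuous time version of this square root law, and Dubail [9] has treated persistent Metropolis chains on continuous spaces.

In the group examples all conductances are equal. To model generic ones, we fix arbitrary conductances $c_0$, with walk $L_0$, and a number $\epsilon\in(0,1]$. We then set
$$c(e):=c_0(e)\,w_e,\qquad (w_e)_{e\in E}\ \text{independent and uniform on }[1,1+\epsilon].\tag{1}$$
The symbols $\mathbf P$ and $\mathbf E$ refer to this randomness. The second order kernel may be chosen after seeing the $w_e$. The letter $C$ denotes absolute constants, which may change from line to line.

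**Theorem 1** *Assume (1) and put $K:=\Delta^33^\Delta/\epsilon$. Then*
$$\mathbf E\Big[\frac1{\lambda(L)\,\tau_{\mathcal S}(L)}\Big]\le CK.$$
*If moreover $p\in(0,1)$ and $\lambda(L_0)\le p^2/(CK^2\sqrt{|E|})$, then with probability at least $1-p$ every $M\in\mathcal R(L)$ satisfies $\lambda(M)\le CK\lambda(L)/p$.*

So in bounded degree the gain is typically bounded, whatever the size of the graph. In particular the square root gain on Abelian groups of bounded degree is destroyed by perturbations of size $\epsilon\gg\sqrt{\lambda(L_0)}$. For fixed $\epsilon$ and $p$, the extra assumption for eigenvalues holds on large tori of dimension at most 3.

The picture changes when the degree grows. Recall the conductance $\Phi:=\min_{0<\nu(A)\le1/2}m(A\times A^c)/\nu(A)$. A stationary chain crosses the boundary of $A$ during its first $t$ steps with probability at most $2t\,m(A\times A^c)$. At time $\tau(M)$ this probability must be at least $\nu(A)\nu(A^c)$. Hence
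$$\tau_{\mathcal S}(L)\ge\frac1{4\Phi}.\tag{2}$$
For comparison, $1/\lambda(L)$ can be as large as $\Phi^{-2}$.

Let $R_k(e)$ be the effective resistance between the ends of $e$ in the network with conductances $c_0^k$. Define
$$\theta:=\max_{k\in\{1,2\}}\ \max_{e\in E}\ c_0(e)^kR_k(e),\qquad N:=\frac{\sum_xc_0(x)}{\min_ec_0(e)}.$$
Here $c_0(e)^kR_k(e)$ is the probability that $e$ belongs to a spanning tree drawn with weights $c_0^k$.

**Theorem 2** *Assume (1), $N\ge C$ and $\theta\le\epsilon^2(\ln N)^{-15}$. With probability at least $1-1/N$,*
$$\frac1{4\Phi}\ \le\ \tau_{\mathcal R}(L)\ \le\ \frac{(\ln N)^{23}}{\epsilon^2\,\Phi}.$$

No symmetry of the graph is required. For instance, $\theta\le12/j$ as soon as every edge $e$ has $j$ edge-disjoint detours of length at most 3, made of edges of conductance at least $c_0(e)/2$. We have not optimized the exponents, and the proof gives no efficient algorithm for finding the kernel.

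Theorem 2 should be compared with the work of Chen, Lovász and Pak [5]. They showed that $1/\Phi$ is, up to a logarithm, the best mixing time among all liftings of $L$. Their lifted state contains a whole route through the graph. Jung, Shah and Shin [11] reduced the number of transitions to $|E|/\Phi$, up to logarithms. Under our assumptions the previous position is enough memory, and time reversal symmetry can be kept. Theorem 1 shows that a condition forcing large degrees is necessary. The randomness in (1) cannot be dropped either, see Remark 14.

On one family we can describe the passage between the two regimes. Let $G_{n,d}$ be the Cayley graph of $\mathbb Z_n\times\mathbb Z_d$ with generators $\{\pm1\}\times\mathbb Z_d$. It is a cycle of $n$ layers of $d$ vertices, consecutive layers being completely joined. With conductances in $[1,2]$, the gap $\lambda(L)$ is of order $n^{-2}$ for all $d$.

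**Theorem 3** *Give $G_{n,d}$ independent conductances, uniform on $[1,2]$. For every $\delta>0$ there is $d_0$ such that, for $d\ge d_0$ and $n\ge3$, with probability at least $1-\delta$,*
$$e^{-\delta d}\max(n,3^{-d}n^2)\ \le\ \tau_{\mathcal S}(L)\ \le\ \tau_{\mathcal R}(L)\ \le\ e^{\delta d}\max(n,3^{-d}n^2).$$

For $d\sim a\log_3n$ with $a>0$, the optimal relaxation time is therefore $n^{\max(1,2-a)+o(1)}$. We expect the same on tori, but do not prove it.

**Conjecture 4** Theorem 3 also holds for the nearest neighbor torus $\mathbb Z_n^d$. □

The three theorems have a common mechanism. To keep its momentum at a vertex, the walker needs two sets of incident edges with nearly the same total conductance, one by which to enter and one by which to leave. Any mismatch must be scattered. The lifetime of the momentum is thus decided by a system of subset sum problems, one for each vertex.

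A single problem of this kind can be solved to exponential accuracy, by a theorem of Lueker [15]; see [6] for coefficients in $\{0,\pm1\}$. The multidimensional version of Becchetti et al. [3] uses more than $D^3$ independent Gaussian vectors in dimension $D$. We may have only $D\,\mathrm{polylog}\,D$ vectors, with prescribed directions and random lengths. Proposition 11 deals with this situation by an entropy argument.

Section 2 relates second order chains to partial orientations of the graph. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5 respectively.

## 2 Signings and relaxation times

The conductances are deterministic in this section. We give two lemmas that bound $\tau$ from below and one that bounds it from above.

For $M\in\mathcal S(L)$, let $(X_t)$ be the stationary chain, with expectation $\mathbb E$, and put $Y_t:=(X_t,X_{t+1})$. Pairs $(x,x)$ are called *loops*, and pairs of neighbors are called *arcs*. Scalar products of functions of pairs are taken in $\mathbb L^2(m)$. We write
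$$\mathcal E(F):=\langle F,F-MF\rangle=\tfrac12\,\mathbb E\big[(F(Y_1)-F(Y_0))^2\big],\qquad\nabla f(x,y):=f(y)-f(x).$$

A *signing* is an antisymmetric function $\sigma$ from the arcs to $\{0,\pm1\}$. Its divergence is
$$\operatorname{div}\sigma(x):=\sum_yc(x,y)\sigma(x,y).$$
Functions of small energy produce signings of small divergence.

**Lemma 5** *Let $M\in\mathcal S(L)$ and let $F$ be real. Put $\sigma_t(x,y):=\mathbb 1_{F(x,y)>t}-\mathbb 1_{F(y,x)>t}$ and $J_x:=\int_{\mathbb R}|\operatorname{div}\sigma_t(x)|^{1/2}dt$. Then*
$$\sum_xJ_x^2\le8\Delta Z\,\mathcal E(F).$$

**Proof**

Since $m$ is invariant,
$$\operatorname{div}\sigma_t(x)=2Z\,\mathbb E\big[\mathbb 1_{F(Y_1)>t}-\mathbb 1_{F(Y_0)>t};\ X_1=x\big].$$
The values of $F$ on pairs containing $x$ delimit at most $2\Delta$ bounded intervals, of lengths $l_k$. On the $k$th interval the divergence is a constant $d_k$, and it vanishes outside these intervals. The probability that $X_1=x$ and that $F$ jumps over the $k$th interval is at least $|d_k|/(2Z)$. Therefore
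$$\sum_kl_k^2|d_k|\le2Z\,\mathbb E\big[(F(Y_1)-F(Y_0))^2;\ X_1=x\big].$$
Now use $J_x^2\le2\Delta\sum_kl_k^2|d_k|$ and sum over $x$. ■

The next lemma is the resolvent argument of Kipnis and Varadhan [13].

**Lemma 6** *Let $M\in\mathcal S(L)$, $\nu[f]=0$ and $\nu[f^2]=1$. Suppose that*
$$\langle\nabla f,F\rangle^2\le H\,\mathcal E(F)\qquad\text{for all real }F.\tag{3}$$
*Then $\tau(M)\ge1/(20H)$.*

**Proof**

Fix $t\ge1$ and solve $(1+1/t)F-MF=\nabla f$. Taking the scalar product with $F$ gives $\|F\|^2/t+\mathcal E(F)\le\sqrt{H\mathcal E(F)}$. Hence $\mathcal E(F)\le H$ and $\|F\|^2\le tH$. We have
$$f(X_t)-f(X_0)=\frac1t\sum_{s<t}F(Y_s)+F(Y_0)-F(Y_t)+\sum_{s<t}\big(F(Y_{s+1})-MF(Y_s)\big).$$
The last sum has orthogonal terms, each of variance at most $2\mathcal E(F)$. So
$$\mathbb E[(f(X_t)-f(X_0))^2]\le(3+\sqrt2)^2Ht\le20Ht.$$
At $t=\tau(M)$ the left side is at least 1. ■

We turn to constructions. By [8, Lemma 4], choosing $M\in\mathcal R(L)$ amounts to choosing, for each $x$, a symmetric measure $\mu_x(y,z)=m(y,x)M(y,x;z)$ with marginals $m(x,\cdot)$.

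Given a signing $\sigma$, let $V_x^\pm:=\{y:\sigma(x,y)=\pm1\}$ and $m_x^\pm:=m(\{x\}\times V_x^\pm)$. We say that $M$ *follows* $\sigma$ if
$$\mu_x(y,z)=\frac{m(x,y)\,m(x,z)}{\max(m_x^+,m_x^-)}\qquad\text{for all }x\in V,\ y\in V_x^-,\ z\in V_x^+.\tag{4}$$
This uses all the mass of the lighter of the two sets. On the heavier one it leaves a mass $|\operatorname{div}\sigma(x)|/(2Z)$, which remains to be assigned.

The following criterion is in the spirit of the singular value estimates of [10]. Write
$$F^\circ(x):=F(x,x),\qquad D(F):=\mathbb E\big[|F(Y_0)-F^\circ(X_1)|^2\big].$$

**Lemma 7** *Let $M^{(1)}\in\mathcal R(L)$, $B\ge1$ and $0<\beta\le1/(2B)$. Assume that $M^{(1)}(x,x;x)\ge1-B\beta$ for all $x$. Assume also that every real $F$ satisfies, with $G:=F-M^{(1)}F$,*
$$\operatorname{Var}_\nu(F^\circ)\le B\Big(D(F)+\frac{\langle F,G\rangle}\beta+\frac{\|G\|^2}{\beta^2}\Big).\tag{5}$$
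*Then $M:=\beta M^{(0)}+(1-\beta)M^{(1)}$ belongs to $\mathcal R(L)$ and $\tau(M)\le CB^3/\beta$.*

**Proof**

The set $\mathcal R(L)$ is convex. Let $F$ be complex and centered, with $\|F\|=1$, and let $|z|=1$. Write $\|MF-zF\|=\beta u^2$ with $u\ge0$. We first show that $u\ge B^{-3/2}/C$, for which we may assume $u\le1/4$.

Under $M$, the variable $|F(Y_1)-zF(Y_0)|^2$ has mean at most $2\beta u^2$. So its mean is at most $2u^2$ under $M^{(0)}$ and at most $4\beta u^2$ under $M^{(1)}$. The first of these bounds gives $\|M^{(0)}F-zF\|\le\sqrt2u$, and thus $\|M^{(1)}F-zF\|\le5\beta u$. Restricted to the event $X_2=X_1$, it also gives
$$\mathbb E\big[|F^\circ(X_1)-zF(Y_0)|^2\big]\le4u^2.\tag{6}$$
In particular $\operatorname{Var}_\nu(F^\circ)\ge1/4$.

At a loop $(x,x)$, the function $M^{(1)}F-zF$ equals
$$M^{(1)}(x,x;x)(1-z)F^\circ(x)+\sum_{y\ne x}M^{(1)}(x,x;y)\big(F(x,y)-zF(x,x)\big).$$
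By the Cauchy–Schwarz inequality, the sum has norm at most $(B\beta\cdot4\beta u^2)^{1/2}$. It follows that $|1-z|\le C\sqrt B\beta u$. Hence $\|G\|\le C\sqrt B\beta u$ and, by (6), $D(F)\le Cu^2$. Applying (5) to the real and imaginary parts of $F$ gives $1/4\le CB(\sqrt Bu+Bu^2)$, which proves the lower bound on $u$.

We have shown that $\|(z-M)F\|\ge\kappa\|F\|$ for centered $F$ and $|z|=1$, with $\kappa:=\beta/(CB^3)$. We finish with a discrete form of Wei's argument [19]. Let $\psi(s):=(t-|s-t|)_+$ and apply the inequality to $\sum_sz^{-s}\psi(s)M^sF$. Averaging its square over the unit circle gives
$$\kappa^2\sum_s\psi(s)^2\|M^sF\|^2\le\sum_s(\psi(s+1)-\psi(s))^2\|M^{s+1}F\|^2\le2t\|F\|^2.$$
Since $\sum_s\psi(s)^2\ge2t^3/3$, we obtain $\|M^{2t}F\|\le\sqrt3\|F\|/(\kappa t)$. ■

## 3 Bounded improvement in bounded degree

We prove Theorem 1 in this section. A few random numbers have no accurate signed relation, and two adjacent vertices are enough to make this quantitative.

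For $e=\{x,y\}$ define
$$\delta_e:=\frac1{c(e)}\ \min_{\sigma:\ \sigma(x,y)=1}\ \max\big(|\operatorname{div}\sigma(x)|,|\operatorname{div}\sigma(y)|\big)\in[0,1].$$

**Lemma 8** *Under (1), with $b:=3\sqrt\Delta\,3^\Delta/\epsilon$, we have $\mathbf P[\delta_e\le s]\le(bs)^2$ for all $s>0$. Consequently $\mathbf E[1/\delta_e]\le2b$.*

**Proof**

We may assume $s\le1/2$. Fix one of the at most $9^{\Delta-1}$ restrictions of $\sigma$ to the edges containing $x$ or $y$, and suppose that both divergences are at most $s\,c(e)$ in absolute value. Then the support of $\sigma$ contains another edge $e'$ at $y$ with $c_0(e')\ge c_0(e)/(4\Delta)$. Such an edge can be selected from $\sigma$ alone.

The condition at $x$ does not involve $w_{e'}$. Given the other weights, it confines $w_e$ to an interval of length $4s$. Given all weights but $w_{e'}$, the condition at $y$ confines $w_{e'}$ to an interval of length $16\Delta s$. So the probability is at most $64\Delta s^2/\epsilon^2$, and a union bound concludes. ■

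For levels $t$ between $F(x,y)$ and $F(y,x)$, the signing $\sigma_t$ of Lemma 5 does not vanish on $e$. Hence
$$\sqrt{\delta_ec(e)}\,|F(x,y)-F(y,x)|\le J_x+J_y.$$
For every $M\in\mathcal S(L)$ we deduce
$$\sum_{e=\{x,y\}}\delta_e\,m(x,y)\big(F(x,y)-F(y,x)\big)^2\le8\Delta^2\mathcal E(F).\tag{7}$$
By the Cauchy–Schwarz inequality, (3) then holds with
$$H:=8\Delta^2\sum_{e=\{x,y\}}\frac{m(x,y)(f(y)-f(x))^2}{\delta_e}.\tag{8}$$

Trajectorial reversibility turns these inequalities into a statement about eigenvalues.

**Proposition 9** *Let $\nu[f]=0$ and $\nu[f^2]=1$, and define $H$ by (8). If $24\Delta^2H\le\min_e\delta_e$, then $\lambda(M)\le3H$ for all $M\in\mathcal R(L)$.*

**Proof**

Put $\widetilde F(x,y):=F(y,x)$. For real $z$, the form $q_z(F,G):=\langle\widetilde F,MG-zG\rangle$ on real centered functions is symmetric, by [8, Lemma 7]. The form $q_2$ is negative definite on symmetric functions. Its positive index is therefore at most $|E|$, the dimension of the space of antisymmetric functions.

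Now take $z=1-3H$, $F_0(x,y):=f(x)$ and an antisymmetric $U$. By (7) and our assumption, $3H\|U\|^2\le\mathcal E(U)/2$. Using $MF_0=\widetilde F_0$, we compute
$$q_z(F_0,F_0)=1-z\,\nu[fLf]\ge3H,$$
$$q_z(U,U)=\mathcal E(U)-3H\|U\|^2\ge\mathcal E(U)/2,$$
$$2|q_z(U,F_0)|=(1+z)|\langle\nabla f,U\rangle|\le2\sqrt{H\mathcal E(U)}.$$
So $q_z$ is positive definite on a space of dimension $|E|+1$. The form must degenerate for some $z'\in[1-3H,2]$. Such a $z'$ is an eigenvalue of $M$ on centered functions. ■

**Proof of Theorem 1**

Let $f_0$ be an eigenfunction of $L_0$ associated with its spectral gap. It is deterministic. Let $f$ be obtained by centering and normalizing $f_0$ in $\mathbb L^2(\nu)$. The measures $m$ and $\nu$ are within a factor 2 of those of $L_0$, so the two spectral gaps are within a factor 4. Lemma 8 and (8) give
$$\mathbf E[H/\lambda(L)]\le C\Delta^2b\le CK.$$
The first assertion follows from Lemma 6.

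By Markov's inequality and Lemma 8, with probability at least $1-p$ we have both $H\le CK\lambda(L)/p$ and $\min_e\delta_e\ge b^{-1}\sqrt{p/(2|E|)}$. Under the assumption on $\lambda(L_0)$, Proposition 9 applies on this event. ■

## 4 Optimal improvement in highly connected networks

The proof of Theorem 2 has three stages. We establish a subset sum theorem in high dimension, deduce signings with prescribed divergence, and assemble several of them into one kernel.

Throughout the section $\ell:=\ln N$, and $N$ is larger than a suitable absolute constant. We use the matrix Chernoff inequality [18, Theorem 1.1] in the following form. Let $S$ be a sum of independent positive semidefinite matrices of size at most $N$ and of norm at most $\rho$.

- If the mean of $S$ is $\succeq\mathrm{Id}$, then $S\succeq\mathrm{Id}/2$ except with probability $Ne^{-1/(8\rho)}$.
- If the mean of $S$ is $\preceq\mathrm{Id}$, then $S\preceq2\,\mathrm{Id}$ except with probability $Ne^{-1/(8\rho)}$.

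Let $\gamma$ denote both the standard Gaussian measure of a Euclidean space and its density. Put $\operatorname{Ent}f:=\gamma[f\ln f]-\gamma[f]\ln\gamma[f]$. For a vector $v$, let $Q_v$ be the Markov kernel that moves from $x$ to $x\pm v$ with probability
$$\frac14\cdot\frac{\gamma(x\pm v)}{\gamma(x)+\gamma(x\pm v)}$$
and otherwise stays at $x$. It is reversible with respect to $\gamma$. Walks with steps in $\{0,\pm v\}$ that preserve a Gaussian were used in discrepancy theory by Liu, Sah and Sawhney [14]. We need to know how fast such a walk forgets its starting point when the step lengths are random.

**Lemma 10** *Let $v_1,\dots,v_n$ be nonzero vectors of norm at most $1/\ell$, with $\sum_iv_i\otimes v_i\succeq\kappa\,\mathrm{Id}$. Let $w$ be uniform on $[1,1+\epsilon]$. If $f>0$ and $\ln f$ is $2N^{20}$-Lipschitz, then*
$$\kappa\operatorname{Ent}f\le\frac{C\ell^5}{\epsilon^2}\sum_i\mathbf E\big[\operatorname{Ent}f-\operatorname{Ent}Q_{wv_i}f\big]+\sum_i\operatorname{Rem}_{v_i}(f).$$
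*Here $\operatorname{Rem}_v$ is a nonnegative linear form with $\operatorname{Rem}_v(1)\le N^{21}e^{-\ell^2/2}$.*

**Proof**

*Reduction to lines.* Let $P_i$ be the Gaussian average along lines parallel to $v_i$. We have
$$\kappa\operatorname{Ent}f\le\sum_i|v_i|^2(\operatorname{Ent}f-\operatorname{Ent}P_if).\tag{9}$$
This is an entropic Brascamp–Lieb inequality, see [4], and we recall its proof. For the Fisher information $\mathcal I(f):=\gamma[|\operatorname{grad}f|^2/f]$, the Cauchy–Schwarz inequality gives
$$|v_i|^2\big(\mathcal I(f)-\mathcal I(P_if)\big)\ge\gamma[(\partial_{v_i}f)^2/f].$$
Summing over $i$ gives (9) with $\mathcal I$ in place of $\operatorname{Ent}$. One then integrates along the Ornstein–Uhlenbeck semigroup, which commutes with each $P_i$. Note that the $i$th difference in (9) is the average of the entropies of $f$ on the lines parallel to $v_i$.

*One step.* The entropy of $f$ under any probability measure is at least the variance of $\sqrt f$. Applying this under $Q_v(x,\cdot)$ and integrating in $x$, we get
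$$\operatorname{Ent}f-\operatorname{Ent}Q_vf\ge\frac1{16}\int\Big(\sqrt{f(x+v)}-\sqrt{f(x)}\Big)^2\min(\gamma(x),\gamma(x+v))\,dx.\tag{10}$$

*Dimension one.* Let $0<s\le1/\ell$, $u:=\sqrt f$ and
$$\mathcal D:=\mathbf E\int(u(x+sw)-u(x))^2\min(\gamma(x),\gamma(x+sw))\,dx.$$
Put $I:=[-\ell,\ell]$ and $a:=\epsilon s/2$. If $w'$ is an independent copy of $w$, the density of $s(w-w')$ is at least $1/(4a)$ on $[-a,a]$. Also, $\gamma$ varies by a bounded factor within distance $2s$ of any point of $I$. Hence
$$\int_{-a}^a\int_I(u(x+h)-u(x))^2\gamma(x)\,dx\,dh\le Ca\,\mathcal D.$$

Join $x,y\in I$ by $k:=\lceil2\ell/a\rceil$ equal steps $h$. At each intermediate point $x'$ we have $\gamma(x)\gamma(y)\le\gamma(x')$, and $dx\,dy=k\,dx'\,dh$. Writing $\bar u$ for the mean of $u$ under $\gamma(\cdot\,|I)$, we obtain
$$\int_I(u-\bar u)^2d\gamma\le Ck^3a\,\mathcal D\le C\ell^3(\epsilon s)^{-2}\mathcal D.$$

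Next we use
$$\operatorname{Ent}f\le\gamma\big[f\ln(f/\bar u^2)-f+\bar u^2\big]\qquad\text{and}\qquad t\ln t-t+1\le C(1+\ln_+t)(\sqrt t-1)^2.$$
Let $\Lambda:=2N^{20}$. For $x\in I$, the Lipschitz bound gives $\bar u\ge u(x)e^{-\ell^2/2}/(C\Lambda)$, so that $\ln(f(x)/\bar u^2)\le C\ell^2$. For $x\notin I$ it gives $\ln(f(x)/\bar u^2)\le2\Lambda|x|$. Since $\bar u^2\le2\gamma[f]$, we conclude that
$$\operatorname{Ent}f\le C\ell^5(\epsilon s)^{-2}\mathcal D+2\int_{|x|>\ell}\big(\Lambda|x|f(x)+\gamma[f]\big)\,d\gamma.$$

Apply this on each line parallel to $v_i$, with $s=|v_i|$, and let $\operatorname{Rem}_{v_i}(f)$ be the average of the last term. The lemma follows from (9) and (10). ■

**Proposition 11** *Let $v_1,\dots,v_n$ be nonzero vectors with $n\le N$, $|v_i|\le1/\ell$ and $\sum_iv_i\otimes v_i\succeq\epsilon^{-2}\ell^7\,\mathrm{Id}$. Let the $w_i$ be uniform on $[1,1+\epsilon]$ and let $\xi,\xi'$ be standard Gaussian vectors, all independent. Put $\Sigma:=\{\sum_i\sigma_iw_iv_i:\sigma\in\{0,\pm1\}^n\}$. Then*
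$$\mathbf P\big[\operatorname{dist}(\xi-\xi',\Sigma)>N^{-10}\big]\le N^{-3}.$$

**Proof**

Let $U$ be an independent vector with density proportional to $\exp(-N^{20}|u|)$. The dimension is at most $N$, so $\mathbf E|U|\le N^{-19}$. Give each index $i$ an independent exponential time $T_i$ of mean 1. Start a process at $\xi_0=\xi$, and let it make one step of $Q_{w_iv_i}$ at time $T_i$. At all times $\xi_t$ has law $\gamma$ and $\xi-\xi_t\in\Sigma$.

Let $f_t$ be the conditional density of $\xi_t$ with respect to $\gamma$, given $\xi+U$, the weights and the times. Then $\mathbf Ef_t=1$. The function $f_0$ is proportional to $\exp(-N^{20}|x-\xi-U|)$, and at time $T_i$ the current density is replaced by its image under $Q_{w_iv_i}$. In particular $f_t$ does not depend on the weights that are still unused at time $t$.

The logarithms of the three transition probabilities of $Q_v$ are $|v|$-Lipschitz. So $\ln f_t$ remains $2N^{20}$-Lipschitz, and the Gaussian logarithmic Sobolev inequality gives $\operatorname{Ent}f_t\le2N^{40}$.

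The function $h(t):=\mathbf E\operatorname{Ent}f_t$ satisfies
$$h'(t)=-\mathbf E\sum_{i:\,T_i>t}\big(\operatorname{Ent}f_t-\operatorname{Ent}Q_{w_iv_i}f_t\big).$$
For $t\le1$, the matrix Chernoff inequality shows that $\sum_{T_i>t}v_i\otimes v_i\succeq\frac16\epsilon^{-2}\ell^7\,\mathrm{Id}$, except with probability at most $e^{-\ell^2}$. Apply Lemma 10 to these vectors. By linearity, $\mathbf E\operatorname{Rem}_v(f_t)=\operatorname{Rem}_v(1)$. We get
$$h'(t)\le-\frac{\ell^2}C\,h(t)+N^Ce^{-\ell^2/2},$$
whence $h(1)\le e^{-\ell^2/C}$.

By Pinsker's inequality, the laws of $(w,\xi+U,\xi_1)$ and $(w,\xi+U,\xi')$ are within $\sqrt{h(1)}$ in total variation. Moreover $\operatorname{dist}(\xi+U-\xi_1,\Sigma)\le|U|$. The probability in the statement is therefore at most
$$\sqrt{h(1)}+2\,\mathbf P\big[|U|>N^{-10}/2\big]\le N^{-3}.\qquad\blacksquare$$

We now return to the graph, under the assumptions of Theorem 2. Set
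$$r:=\lceil\ell^3\rceil,\qquad p:=\epsilon^2\ell^{-13},\qquad\alpha:=p\,\Phi/4.$$
Since $p\ge\theta\ge1/|E|$ and $\Phi\ge1/(2N)$, we have $\alpha\ge N^{-3}$.

**Proposition 12** *There are disjoint sets $E_1,\dots,E_r\subset E$ such that the following holds with probability at least $1-1/N$. For every $i$ and every $A\subset V$ with $1/4\le\nu(A)\le3/4$, there is a signing $\sigma$ supported in $E_i$ for which*
$$\frac{\operatorname{div}\sigma(x)}{2Z\,\alpha\,\nu(x)}\in\begin{cases}[1/5,\,1]&\text{if }x\in A,\\ [-1,\,-1/5]&\text{if }x\notin A.\end{cases}\tag{11}$$

**Proof**

Orient each edge $e=(x,y)$ arbitrarily and put $b_e:=\mathbb 1_x-\mathbb 1_y$. For $E'\subset E$ let $\mathcal L_k(E'):=\sum_{e\in E'}c_0(e)^kb_eb_e^{\mathsf T}$.

Place each edge independently in at most one of $3r$ classes. It goes to $E_i^0$ with probability $p$, and to each of $E_i^1$ and $E_i^2$ with probability $1/(3r)$. We have $\theta\le p/\ell^2$, so the matrix Chernoff inequality applies after conjugation by $\mathcal L_k(E)^{-1/2}$. It yields an outcome in which, for every class and for $k=1,2$, the matrix $\mathcal L_k$ lies between half and twice its mean. Fix this outcome, which does not depend on $w$, and put $E_i:=E_i^0\cup E_i^1\cup E_i^2$.

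Fix $i$ and let $v_e:=c_0(e)b_e$. Give the zero-sum vectors of $\mathbb R^V$ the Euclidean norm defined by
$$|u|^2:=\ell^{-2}\,u^{\mathsf T}\mathcal L_2(E_i^0)^{-1}u.$$
Its standard Gaussian vector is $\sum_{e\in E_i^0}g_ev_e$, where the $g_e$ are independent $\mathcal N(0,\ell^2)$ variables. Note that $|u(x)|\le\ell\,c(x)|u|$ for every vertex $x$. In this norm,
$$|v_e|^2\le\frac{2\theta}{p\ell^2}\le\frac1{\ell^2},\qquad\sum_{e\in E_i^k}v_e\otimes v_e\succeq\frac{\mathrm{Id}}{12rp\ell^2}\succeq\frac{\ell^7}{\epsilon^2}\,\mathrm{Id}\quad(k=1,2).$$
So Proposition 11 applies to the $2r$ classes $E_i^1,E_i^2$. By Markov's inequality, with probability at least $1-20rN^{-3}\ge1-1/N$, each of the corresponding exceptional events has conditional probability at most $1/10$ given $w$. Fix such weights.

Given $A$, put $u(x):=2\alpha c(x)(\mathbb 1_A(x)-\nu(A))$. If $\nu(S)\le1/2$, the edges of $E_i^0$ leaving $S$ have total $c_0$-weight at least
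$$\frac p2\,\Phi Z\nu(S)\ge\Big|\sum_{x\in S}u(x)\Big|.$$
By the max-flow min-cut theorem, $u=\sum_{e\in E_i^0}j_ev_e$ with $|j_e|\le1$.

We round this flow, making an error which is a difference of Gaussians. Suppose first that $j_e\ge0$. By Poisson summation, the laws $\mathcal N(0,\ell^2)$ and $\mathcal N(j_e,\ell^2)$, reduced modulo $w_e$, are within $Ce^{-\ell^2}$ in total variation. On a fixed coset of $w_e\mathbb Z$, the conditional law of $\mathcal N(a,\ell^2)$ increases stochastically with $a$. For $a=w_e$ it is the translate by $w_e$ of the law for $a=0$. Couple the residues maximally, and use the quantile coupling on the coset. This gives $g_e,g_e'\sim\mathcal N(0,\ell^2)$ such that
$$j_e+g_e'-g_e\in\{0,w_e\}$$
except with probability $Ce^{-\ell^2}$. The case $j_e<0$ is symmetric.

Do this independently for all $e\in E_i^0$. With probability at least $9/10$,
$$u=\operatorname{div}\sigma^0+\xi-\xi',$$
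where $\sigma^0$ is a signing supported in $E_i^0$, and $\xi,\xi'$ are dependent standard Gaussian vectors. Let $\xi''$ be an independent one. With probability at least $8/10$, the vectors $\xi-\xi''$ and $\xi''-\xi'$ are within $N^{-10}$ of divergences of signings supported in $E_i^1$ and $E_i^2$ respectively.

Hence some signing $\sigma$ supported in $E_i$ satisfies $|\operatorname{div}\sigma(x)-u(x)|\le2\ell N^{-10}c(x)$ for all $x$. Since $\alpha\ge N^{-3}$, this implies (11). ■

The sets $A$ will be chosen by the cut-matching method of Khandekar, Rao and Vazirani [12], with a matrix exponential potential as in [2]. Playing the rounds in disjoint random subgraphs is an idea of Rao and Zhou [17].

**Proof of Theorem 2**

The lower bound is (2). For the upper bound we work on the event of Proposition 12. Let $\sigma_1,\dots,\sigma_r$ be signings provided by that proposition, for sets $A_1,\dots,A_r$ to be chosen below. Put $a_i:=\operatorname{div}\sigma_i/(2Z)$.

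*The kernel.* Let $M^{(1)}$ follow every $\sigma_i$, which is possible because their supports are disjoint. At each $x$, couple the mass $|a_i(x)|$ left over by (4) symmetrically with the point $x$, that is, with holding. Put all remaining mass on the diagonal of $\mu_x$. As $\sum_i|a_i(x)|\le r\alpha\nu(x)$, this defines $M^{(1)}\in\mathcal R(L)$ with $M^{(1)}(x,x;x)\ge1-2r\alpha$.

Let $\vec E_i$ be the set of arcs where $\sigma_i=1$. The chain enters $\vec E_i$ only from loops in $A_i$, and leaves it only toward loops outside $A_i$. By (4), the restriction $M_i$ of $M^{(1)}$ to $\vec E_i$ is an orthogonal sum over $x$ of operators of rank at most one. Their norms are $\big(\min(m_x^+,m_x^-)/\max(m_x^+,m_x^-)\big)^{1/2}$. Thus (11) gives
$$\|M_i\|\le1-\alpha/10.\tag{12}$$

*Excursions.* For the stationary chain with kernel $M^{(1)}$, let $\Omega_i$ be the event that $Y_0$ is a loop and $Y_1\in\vec E_i$. Let $T\ge1$ be the next time at which $Y_T$ is a loop, and define
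$$\pi_i(x,y):=\mathbb P[\Omega_i,\ X_0=x,\ X_T=y].$$
Decomposing according to the last loop visited gives
$$\mathbb E\Big[\sum_{0<s<T}\mathbb 1_{Y_s=e};\ \Omega_i\Big]=m(e)\qquad(e\in\vec E_i).\tag{13}$$
In particular the marginals of $\pi_i$ are the positive and negative parts of $a_i$. The measure $\pi_i$ depends on $\sigma_i$ but not on the other signings.

With $G:=F-M^{(1)}F$, we have on $\Omega_i$
$$F^\circ(X_T)-F^\circ(X_0)=\big(F(Y_1)-F(Y_0)\big)+\sum_{0<s<T}\big(F(Y_{s+1})-M^{(1)}F(Y_s)\big)-\sum_{0<s<T}G(Y_s).$$
Take second moments on $\Omega_i$ and sum over $i$. The first term contributes at most $2\langle F,G\rangle$. So does the martingale term, by (13). By (12) and (13), the last term contributes at most
$$2\sum_i\|(\mathrm{Id}-M_i)^{-1}\|\ \|G\mathbb 1_{\vec E_i}\|^2\le20\|G\|^2/\alpha.$$
Let $\mathcal A_i$ be the self-adjoint operator on centered functions of $\mathbb L^2(\nu)$ with quadratic form
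$$\mathcal A_i[f]:=\frac1{2\alpha}\sum_{x,y}\pi_i(x,y)(f(x)-f(y))^2.$$
Then $0\preceq\mathcal A_i\preceq\mathrm{Id}$, and we have proved
$$\sum_i\mathcal A_i[F^\circ]\le\frac{6\langle F,G\rangle}\alpha+\frac{30\|G\|^2}{\alpha^2}.\tag{14}$$

*Choice of the sets.* Suppose that $\sigma_1,\dots,\sigma_{i-1}$ have been chosen, and put $W_i:=\exp(-\sum_{k<i}\mathcal A_k)$. Let $\mathbf u$ be a centered Gaussian element of $\mathbb L^2(\nu)$ with covariance $W_i$.

By the Paley–Zygmund inequality, $\nu[\mathbf u^2]\ge\frac12\operatorname{tr}W_i$ with probability at least $1/12$. With probability at least $1-1/N$, no variable $(\mathbf u(x)-\mathbf u(y))^2$ exceeds $6\ell$ times its mean. Fix a realization $u$ with both properties.

No vertex has mass above $1/2$. So we can choose a level $t$ and a set $A_i$ with $\nu(A_i)\in[1/4,3/4]$, such that $u\ge t$ on $A_i$ and $u\le t$ elsewhere. On the support of $\pi_i$ we then have
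$$(u(x)-u(y))^2\ge(u(x)-t)^2+(u(y)-t)^2.$$
Using (11) for the marginals of $\pi_i$, we get
$$6\ell\operatorname{tr}(W_i\mathcal A_i)\ge\mathcal A_i[u]\ge\frac{\nu[(u-t)^2]}{10}\ge\frac{\operatorname{tr}W_i}{20}.$$
The Golden–Thompson inequality and $e^{-\mathcal A_i}\preceq\mathrm{Id}-\mathcal A_i/2$ now give
$$\operatorname{tr}W_{i+1}\le\Big(1-\frac1{240\ell}\Big)\operatorname{tr}W_i.$$
Hence $\operatorname{tr}W_{r+1}\le1/e$, which implies $\sum_i\mathcal A_i\succeq\mathrm{Id}$.

By (14), Lemma 7 applies with $\beta=\alpha$ and $B=2r$. It gives $\tau_{\mathcal R}(L)\le Cr^3/\alpha\le\ell^{23}/(\epsilon^2\Phi)$. ■

## 5 The threshold on a layered cycle

This section proves Theorem 3. The graph $G_{n,d}$ has $d$ edges per vertex, and each edge carries one of three signs. We show that the accuracy $3^{-d}$ suggested by this count is the right one.

We assume that $d$ is large. *Cut* $i$ is the set of edges between layers $i$ and $i+1$. The *flux* of a signing through it is $\varphi_i:=\sum c(x,y)\sigma(x,y)$, summed over $x$ in layer $i$ and $y$ in layer $i+1$.

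**Proposition 13** *In the setting of Theorem 3, with probability at least $1-C/d$,*
$$\tau_{\mathcal S}(L)\ge d^{-C}\max(n,3^{-d}n^2).$$

**Proof**

By (2), $\tau_{\mathcal S}(L)\ge n/C$, so we may assume $n\ge3^d$. Put $\eta:=3^{-d}d^{-4}$. The *window* of cut $i$ consists of the layers $i-d^2,\dots,i+d^2$. Call the cut *rigid* if every signing that does not vanish identically on it has $|\operatorname{div}\sigma|>\eta$ somewhere in the window.

Suppose that $\sigma$ shows that cut $i$ is not rigid. In the support of $\sigma$ restricted to the window, take a connected component $U$ containing an edge of the cut. Let $k\ge2$ be its number of vertices. Every support edge meeting $U$ lies inside $U$ or leaves the window.

The graph has at most $\min(kd,k(k-1)/2)$ edges inside $U$. At most $2d^2$ edges leave the window, and they can meet $U$ only if $k>d^2$. In all cases there are at most $(k-1)(d+3)$ edges to sign. By touring a spanning tree, we see that there are at most $d(2d)^{2(k-1)}$ choices for $U$.

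Fix $U$ and the signs, and choose a rooted spanning tree of $U$ in the support. The map from its $k-1$ conductances to the divergences at the non-root vertices is triangular, with diagonal entries $\pm1$. So these divergences all lie in $[-\eta,\eta]$ with probability at most $(2\eta)^{k-1}$. The cut therefore fails to be rigid with probability at most
$$d\sum_{k\ge2}(8d^23^{d+3}\eta)^{k-1}\le C/d.$$

With probability at least $1-C/d$ there are $2j$ rigid cuts, for some $j\ge n/4$. Take a function of the layer that increases by 1 across the first $j$ of them, decreases by 1 across the others, and is constant in between. Its variance is at least $n^2/C$. Its centered and normalized version $f$ thus satisfies $|\nabla f|\le C/n$, and $\nabla f$ vanishes outside rigid cuts.

For an edge $\{x,y\}$ of a rigid cut, $\sqrt\eta\,|F(x,y)-F(y,x)|$ is at most the sum of the $J_z$ over the window. Lemma 5 then gives (3) with $H=d^C3^dn^{-2}$, and Lemma 6 concludes. ■

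**Remark 14** Let $n$ be even, and give all edges of cut $i$ the conductance 1 or $\sqrt2$, according to the parity of $i$. If $\varphi_i\ne0$, then $|\varphi_i-\varphi_{i-1}|\ge1/(3d^2)$, because $|a^2-2b^2|\ge1$ for integers $(a,b)\neq(0,0)$. This difference is the total divergence in layer $i$. Hence
$$\Big|\sum_{\text{cut }i}c(x,y)\big(F(x,y)-F(y,x)\big)\Big|\le\int|\varphi_i(\sigma_t)|\,dt\le d^C\sum_{x\in\text{layer }i}J_x.$$
Lemmas 5 and 6, applied to the centered and normalized cyclic distance from layer 0, give $\tau_{\mathcal S}(L)\ge n^2/d^C$.

For $d=\lceil(\ln n)^{16}\rceil$, fixed $\epsilon$ and large $n$, this network satisfies the assumption of Theorem 2. So its optimal relaxation time drops from $n^{2-o(1)}$ to $n^{1+o(1)}$ when it is perturbed as in (1). □

For the upper bound we need a subset sum estimate with both the sharp accuracy and a very small failure probability. We follow Lueker's idea [15] of tracking the measure of the set of attainable targets. Let $\varrho(dx):=\frac12e^{-|x|}dx$, and write $A^w:=A+\{0,\pm w\}$.

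**Lemma 15** *For every $\vartheta>0$ there is $a>0$ such that, for any Borel set $A\subset\mathbb R$, the inequality*
$$\varrho(A^w\setminus A)\ge a\,\varrho(A)\varrho(A^c)$$
*holds for all $w\in[1,2]$ outside a set of Lebesgue measure at most $\vartheta$.*

**Proof**

Put $\psi(h):=\varrho(A\triangle(A+h))$, and let $g$ be the convolution of $\mathbb 1_A$ with $\mathbb 1_{[0,1]}$. Fubini's theorem gives $\varrho[|g-g(0)|]\le\varrho[|g'|]=\psi(1)$. Also $\varrho[|g-\mathbb 1_A|]\le\sup_{[0,1]}\psi$. Hence
$$\varrho(A)\varrho(A^c)\le2\sup_{[0,1]}\psi.\tag{15}$$
Moreover $\psi(h+h')\le\psi(h)+e^{|h|}\psi(h')$, and $\psi(\pm w)\le C\varrho(A^w\setminus A)$ for $w\in[1,2]$.

Suppose that the exceptional set $P$ has measure larger than $\vartheta$. The characteristic function $\chi$ of the uniform law on $P$ satisfies $|\chi(t)|^2\ge1-t^2/2$ and $\int|\chi|^2\le2\pi/\vartheta$. It also satisfies $|\chi(t)|^2\le1-\kappa$ for $|t|\ge1$, with $\kappa=\kappa(\vartheta)>0$. Indeed, the $w\in[1,2]$ for which $tw$ lies within $\vartheta/20$ of a given phase have measure at most $\vartheta/2$.

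By Fourier inversion, a sum of $j$ independent differences of uniform points of $P$ has density at least
$$\frac1{C\sqrt j}-\frac{(1-\kappa)^{j-1}}\vartheta$$
on $[0,1]$. This is positive for some $j=j(\vartheta)$. So every $h\in[0,1]$ is a sum of $2j$ elements of $P\cup(-P)$. It follows that $\psi(h)\le C(\vartheta)\,a\,\varrho(A)\varrho(A^c)$, which contradicts (15) for small $a$. ■

**Lemma 16** *Fix $\delta\in(0,1)$, let $d$ be large, and put $k:=\lceil\delta^2d\rceil$. Let $1\le q\le d$, $y\in\mathbb R^q$ and $|t|\le2$. Let $w_1,\dots,w_{q+k}$ be independent and uniform on $[1,2]$. With probability at least $1-4^{-d}$, there is $\sigma\in\{0,\pm1\}^{q+k}$ such that*
$$\Big|\sum_{j\le q+k}\sigma_jw_j-t\Big|\le3^{-q}\qquad\text{and}\qquad\sum_{j\le q}\sigma_jw_jy_j\le0.$$

**Proof**

Choose $\vartheta=\vartheta(\delta)$ so small that $2^k(2e^4\vartheta)^{k/5}\le5^{-d}$. Take $a$ from Lemma 15, and choose $\zeta>0$ with $(1+a)^{\delta^2/4}>e^{3\zeta}$.

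*The first $q$ variables.* Let $f_j$ be the sum of the indicators of the intervals $\sigma\cdot w+[0,3^{-q}]$, over $\sigma\in\{0,\pm1\}^j$. Then $\int f_j=3^{j-q}\le\int f_j^2$. Write
$$\int f_{j+1}^2=3(1+S_j)\int f_j^2.$$
Expanding the square shows that $0\le S_j\le2$. Each of the six cross terms has conditional mean at most $(\int f_j)^2$. So $\mathbf E[S_j\,|\,w_1,\dots,w_j]\le2\cdot3^{j-q}$.

For $b\ge1$ we have $(1+S_j)^b\le1+3^bS_j$, and consequently
$$\mathbf E\Big[\Big(\int f_q^2\Big)^b\Big]=\mathbf E\prod_{j<q}(1+S_j)^b\le\exp(3^b).$$
Taking $b$ large shows that $\int f_q^2\le e^{\zeta d}$, except with probability $5^{-d}$.

By symmetry and Chebyshev's inequality, at least a quarter of the $\sigma\in\{0,\pm1\}^q$ satisfy both $\sum_j\sigma_jw_jy_j\le0$ and $|\sigma\cdot w|\le4\sqrt d$. Let $A$ be the union of their intervals. By the Cauchy–Schwarz inequality, its length is at least $e^{-\zeta d}/16$. Hence $\varrho(A)\ge e^{-2\zeta d}$.

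*The last $k$ variables.* Replace $A$ by $A^w$ for each of the next $\lfloor k/2\rfloor$ variables. Except with probability $2^k\vartheta^{k/5}$, the inequality of Lemma 15 holds at least $k/4$ times. Each time, it multiplies $\varrho(A)/\varrho(A^c)$ by at least $1+a$. By the choice of $\zeta$, the final set has $\varrho(A^c)\le\vartheta$.

Each remaining variable $w$ then satisfies $t-w\in A$ with probability at least $1-2e^4\vartheta$, and one success is enough. The total failure probability is at most $3\cdot5^{-d}$. ■

We apply this lemma layer after layer. The constraint involving $y$ prevents the flow from piling up at a few vertices.

**Proposition 17** *Fix $\delta\in(0,1/100)$, let $d$ be large, and put $\eta:=3^{-(1-10\delta)d}$. In the setting of Theorem 3, there is a signing $\sigma$, depending on the conductances, with $\varphi_i\ge1$ for all $i$ and*
$$\mathbf E\sum_x|\operatorname{div}\sigma(x)|\le Cd^2(1+n\eta).$$

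**Proof**

View a cut as a $d\times d$ matrix of conductances. We first prove the following claim. Let $T\in\mathbb R^d$ satisfy $\sum_xT(x)=2$ and $\|T\|_\infty\le6\delta d$. Then, with probability at least $1-3^{-d}$, the matrix can be signed so that each row sum is within $\eta$ of $T(x)$ and each column sum is at most $6\delta d-1$ in absolute value.

Treat the rows in turn, using three kinds of entries in each.

*Coarse entries.* If $T(x)\ge0$, order the columns by the coarse load received from earlier rows with nonnegative targets, the smallest first. Reveal entries in this order and give them the sign $+1$, until the remaining target is at most 2. This uses at most $6\delta d$ entries.

The total positive coarse load is at most $\sum_xT(x)_+\le3\delta d^2+1$. When a column is selected, at least $(1-6\delta)d$ columns had as large a load at the start of the row. So no column receives more than
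$$\frac{3\delta d^2+1}{(1-6\delta)d}+2\le3.3\,\delta d.$$
Rows with negative targets are treated symmetrically, with their own loads.

*Main and finishing entries.* Let $y$ be the vector of signed column sums of the main entries of earlier rows. Call column $j$ *full* if $|y_j|\ge\delta d$, or if it already contains at least $\delta d/2$ finishing entries. In the current row, consider the unrevealed entries in columns that are not full. Declare $k=\lceil\delta^2d\rceil$ of them to be finishing entries, and the other $q$ to be main entries. Sign them by Lemma 16, with the remaining target and the restriction of $y$. All other entries get the sign 0.

The constraint in Lemma 16 ensures that $\|y\|_2^2$ increases by at most $4d$ per row. So at most $4/\delta^2+2k/\delta\le3\delta d$ columns are ever full, and $q\ge(1-10\delta)d$. Each column sum is bounded in absolute value by $3.3\,\delta d+2(\delta d+2)\le6\delta d-1$. The failure probability is at most $d\,4^{-d}$. This proves the claim.

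Now sign cut 0 by giving $+1$ to a single forward arc. For $i=1,\dots,n-1$, let $T$ be the vector of column sums of cut $i-1$, shifted by a constant so that its total is 2. Apply the claim to cut $i$. If it fails, use a single forward arc again.

Every flux lies in $[1,3]$, so $T$ always satisfies the assumptions of the claim. Between two successful cuts $|\operatorname{div}\sigma|\le2\eta$, and everywhere $|\operatorname{div}\sigma|\le4d$. The bound on the expectation follows. ■

It remains to turn this signing into a fast chain.

**Proposition 18** *Give $G_{n,d}$ any conductances in $[1,2]$. Let $\sigma$ be a signing with $\varphi_i\ge1$ for all $i$, and put $P:=1+\sum_x|\operatorname{div}\sigma(x)|$. Then $\tau_{\mathcal R}(L)\le d^CnP$.*

**Proof**

Let $s_i\le4d^2$ be the sum of $|\operatorname{div}\sigma|$ over layer $i$. With $|i-j|$ denoting cyclic distance, set
$$p_i:=\min\Big(1,\ \frac1n+\sum_j2^{-|i-j|}s_j\Big).$$
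Then $p_i\ge1/n$, $p_{i\pm1}\ge p_i/2$, $s_i\le4d^2p_i$ and $\sum_ip_i\le3P$.

Start from the kernel that follows $\sigma$ and puts all remaining mass on the diagonal of $\mu_x$. Modify it as follows. After arriving along an arc at a vertex $x$ of layer $i$, the walker chooses his next vertex according to $c(x,\cdot)/c(x)$ with probability $p_i$. The resulting kernel $M^{(1)}$ belongs to $\mathcal R(L)$ and never leaves a loop.

Let $F$ be real and $G:=F-M^{(1)}F$. Let $\omega_i$ be the oscillation of $F$ on the arcs meeting layer $i$. Any two such arcs are linked, ignoring directions, by a bounded number of transitions at vertices of layers $i$ and $i+1$. Each of these transitions has stationary probability at least $p_i/(Cnd^3)$. Hence
$$\sum_ip_i\omega_i^2\le Cnd^3\langle F,G\rangle.\tag{16}$$

Let $\vec E$ be the set of arcs where $\sigma=1$. Define $\bar F_i:=\varphi_i^{-1}\sum\pm c(e)F(e)$, summed over the arcs of $\vec E$ in cut $i$, with the sign $+$ for forward arcs. The coefficients add up to 1, and their absolute values to at most $2d^2$. So both $\bar F_i$ and $\bar F_{i-1}$ are within $2d^2\omega_i$ of every value of $F$ on arcs meeting layer $i$. We have
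$$\varphi_i(\bar F_i-\bar F_{i-1})=\sum_{\text{out}}c(e)\big(F(e)-\bar F_{i-1}\big)-\sum_{\text{in}}c(e)\big(F(e)-\bar F_{i-1}\big),$$
where the sums run over the arcs of $\vec E$ leaving and entering layer $i$.

In the second sum write $F=G+M^{(1)}F$. The image under $M^{(1)}$ of the measure $c$ on entering arcs differs from the measure $c$ on leaving arcs by at most $s_i+Cd^2p_i$ in total variation. Therefore
$$|\bar F_i-\bar F_{i-1}|\le\sum_{\text{in}}c(e)|G(e)|+Cd^4p_i\omega_i.$$
Summing over $i$ bounds the oscillation of $\bar F$ by
$$Cnd^2\|G\|+Cd^4\Big(P\sum_ip_i\omega_i^2\Big)^{1/2}.$$
Together with (16) and $p_i\ge1/n$, this gives
$$\mathbb E\big[(F(Y_0)-\bar F_0)^2;\ X_0\ne X_1\big]\le d^C\big(n^2\|G\|^2+nP\langle F,G\rangle\big).$$
The event $X_0\ne X_1$ has probability $1/2$ and is independent of $X_1$. So $\operatorname{Var}_\nu(F^\circ)$ is at most $4D(F)$ plus four times the last expectation. Lemma 7 applies with $B=4$ and $\beta=1/(d^CnP)$. ■

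**Proof of Theorem 3**

We may assume $\delta<1/10$. The lower bound is Proposition 13. For the upper bound, apply Proposition 17 with $\delta/20$ in place of $\delta$. By Markov's inequality, with probability at least $1-C/d$,
$$P\le d^3\big(1+n\,3^{-(1-\delta/2)d}\big).$$
Proposition 18 then gives
$$\tau_{\mathcal R}(L)\le d^C\,3^{\delta d/2}\max(n,3^{-d}n^2),$$
and $d^C3^{\delta d/2}\le e^{\delta d}$ for large $d$. ■
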